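\documentclass[english]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\E}{\mathbf{E}}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of the Choi--Li Bound for Multiple-Output Channel Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multiple-output channel simulation, Alice knows a distribution $P$, and Bob must produce $n$ exact i.i.d.\ samples of $P$ from one prefix-free message sent by her. Choi and Li gave a scheme for bounded non-increasing pdfs on $[0,\infty)$. They proved that its expected length is $O(\max(n^{1/\lambda},\sqrt{n})\log n)$ when $P(X>x)\le cx^{-\lambda}$ with $c,\lambda>1$. We give a short elementary proof of their theorem, for the same scheme and under the same hypotheses. The proof charges every bit to an occupied rectangle of a dyadic decomposition and sums a geometric series. It gives a smaller explicit bound, of order $\sqrt{n}\log n$ for every $\lambda>1$.
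\end{abstract}

\section{Introduction}

Channel simulation asks how many bits an encoder must send for a decoder to produce an output with a prescribed conditional distribution. For many uses of a channel, Bennett et al.\ \cite{bennett} identified the optimal rate under unlimited common randomness as the capacity. Winter \cite{winter} and Cuff \cite{cuff} studied how much common randomness is needed. One-shot bounds were obtained by Harsha et al.\ \cite{harsha} and by Li and El Gamal \cite{sfrl}. Without common randomness, Li and El Gamal \cite{distributed,universal} simulated a continuous random variable by writing its distribution as a mixture of uniform distributions on dyadic cubes. See \cite{survey} for a survey.

Choi and Li \cite{choili} introduced the multiple-output setting. Both parties know $n\ge1$, only the encoder knows $P$, and they share no randomness. From a prefix-free codeword $W$, the decoder has to generate $X_1,\ldots,X_n$ that are exactly i.i.d.\ with distribution $P$. The decoder can shuffle its output, so no ordering has to be transmitted, as in the multiset coding of Varshney and Goyal \cite{varshney}.

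The main result of Choi and Li \cite[Theorem 11]{choili} concerns a non-increasing pdf $f$ on $[0,\infty)$ with $P(X>x)\le cx^{-\lambda}$ for all $x>0$, where $c,\lambda>1$. With $M=\max(f(0),1)$, it states that their scheme satisfies
\begin{align}
\E(L(W))&\le\frac{418c(\lambda+1)\max(n^{1/\lambda},\sqrt{n})\sqrt{M}}{\min(\lambda-1,1)}\nonumber\\
&\qquad\cdot\log(\sqrt{nM}+1).\label{eq:cl}
\end{align}
The codeword has two parts. The first says how many samples fall in each unit interval. The second lists, for each such interval, the occupied rectangles of a dyadic decomposition. The proof in \cite{choili}, which is the only earlier proof we know of, treats the two parts by separate theorems. The first is analyzed through the largest sample, and the second by estimating each field of the code in turn. The results are then combined using Jensen's inequality, an extremal pdf and a majorization theorem of Chong \cite{chong}.

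We instead let the second part pay for the first. Every occupied interval contains an occupied rectangle, and we add the cost of naming the interval to the cost of that rectangle. By monotonicity, the index $i$ of the interval $[i-1,i)$ is at most $2M/f(i-1)$, so the added cost fits into the same geometric series as the rest. This bounds the whole expected length in terms of $\sum_j\sqrt{f(j)}$, which one integral then controls. The argument needs no order statistics, Jensen's inequality or majorization. Its conclusion, Theorem~\ref{thm:main}, implies \eqref{eq:cl} and has no $n^{1/\lambda}$ term.

All the coding schemes below are due to Choi and Li. The area estimate in Lemma~\ref{lem:level} and the split at $2^k\approx\sqrt{nf(0)}$ behind Lemma~\ref{lem:sum} also come from their analysis. Bounding an index by the reciprocal of its probability is a device of Wyner \cite{wyner} and Elias \cite{elias}. Comparing the number of occupied boxes with the numbers of boxes and of balls is standard in occupancy problems \cite{gnedin}. Pointwise bounds on monotone pdfs are standard in random variate generation \cite{devroye}. Our contribution is the combined accounting in Section~\ref{sec:inf}.

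Sections~\ref{sec:int} and~\ref{sec:unit} describe the two parts of the codeword, and Section~\ref{sec:inf} proves the main theorem. That proof uses only the bit count \eqref{eq:block} and Lemmas~\ref{lem:level} and~\ref{lem:sum}. Theorems~\ref{thm:int} and~\ref{thm:unit} recover the other length bounds of \cite{choili} as by-products, and can be skipped.

We write $\log$ and $\ln$ for the binary and natural logarithms, $L(A)$ for the length of a bit string $A$, and $\Vert$ for concatenation.

\section{$P$ is supported on the positive integers}\label{sec:int}

We begin with the code used for single integers.

\begin{defn}[Elias gamma code \cite{elias}]
For an integer $z\ge1$, the string $g(z)$ consists of $\lfloor\log z\rfloor$ zeros followed by the binary expansion of $z$. This code is prefix-free, and $L(g(z))=2\lfloor\log z\rfloor+1$.
\end{defn}

The next scheme is \cite[Definition 2]{choili}, with its bits grouped by sample value.

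\begin{defn}[Difference run-length scheme]\label{def:int}
\leavevmode
\begin{enumerate}
\item Encoder: Draw $n$ i.i.d.\ samples of $P$. Let $v_1<v_2<\cdots$ be the distinct values, let $m_1,m_2,\ldots$ be their multiplicities, and put $v_0=0$. The \emph{block} of $v_t$ is $1\Vert g(v_t-v_{t-1})$, followed by $0\Vert g(m_t-1)$ if $m_t\ge2$. Send the blocks in order, omitting the initial $1$ of the first block.
\item Decoder: Read until $n$ samples are accounted for, and output them in a uniformly random order.
\end{enumerate}
\end{defn}

The stopping rule shows that the code is prefix-free. The output is exact because sorting an i.i.d.\ sequence and then shuffling it restores its distribution. The block of a value $i$, with gap $d\le i$ from the preceding value, has length at most
\begin{equation}
2\log d+2\log n+4\le2\log i+2\log n+4.\label{eq:block}
\end{equation}

This count already gives \cite[Theorems 4 and 5]{choili}, with smaller constants.

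\begin{thm}\label{thm:int}
Let $P$ be a distribution on the positive integers, let $c>1$, and use the scheme of Definition~\ref{def:int}. If $P(X>x)\le cx^{-\lambda}$ for all integers $x\ge1$, where $\lambda>1$, then
\[
\E(L(W))\le\frac{16c\lambda}{\lambda-1}\,n^{1/\lambda}\log(\sqrt{n}+1).
\]
If $P(X>x)\le ce^{-\lambda x}$ for all integers $x\ge1$, where $\lambda>0$, then
\[
\E(L(W))\le\frac{4c(\lambda+2)}{\lambda}\log^2(n+1).
\]
\end{thm}

\begin{IEEEproof}
Since $\log d\le d-1$ for integers $d\ge1$, the left side of \eqref{eq:block} is at most $2d\log(4n)$. The gaps add up to the largest sample $T$, so $L(W)\le2T\log(4n)$. Writing $\psi(x)$ for the assumed tail bound, the union bound gives
\[
\E(T)\le1+\int_0^\infty\min(1,n\psi(x))\,dx.
\]
In the two cases, the right side is respectively
\begin{align*}
1+\frac{\lambda(cn)^{1/\lambda}}{\lambda-1}&\le\frac{2c\lambda n^{1/\lambda}}{\lambda-1},\\
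1+\frac{1+\ln c+\ln n}{\lambda}&\le\frac{c(\lambda+2)}{\lambda}\log(n+1).
\end{align*}
Finish with $\log(4n)\le4\log(\sqrt{n}+1)$ in the first case and $\log(4n)\le2\log(n+1)$ in the second.
\end{IEEEproof}

\section{$P$ has a non-increasing pdf on $[0,1]$}\label{sec:unit}

Let $f$ be a non-increasing pdf on $[0,1]$ with $f(0)<\infty$, and set $f(x)=0$ for $x>1$. We recall the construction of \cite[Definitions 6 and 7]{choili}.

\begin{defn}
For integers $k\ge0$ and $0\le a<\max(2^{k-1},1)$, the rectangle $R(k,a)$ of \emph{level} $k$ is
\[
\left[\frac{2a}{2^k},\frac{2a+1}{2^k}\right)\times
\left[f\Big(\frac{2a+2}{2^k}\Big),f\Big(\frac{2a+1}{2^k}\Big)\right).
\]
\end{defn}

The rectangles of level at most $k$ tile the region under the staircase $x\mapsto f(2^{-k}(\lfloor2^kx\rfloor+1))$ on $[0,1)$. Indeed, this holds for $k=0$, and passing from $k-1$ to $k$ raises the left half of each step by one rectangle of level $k$. The staircases increase to $f$ at its continuity points. Hence the rectangles partition the region under $f$, up to a null set.

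\begin{defn}[Dyadic scheme]\label{def:unit}
\leavevmode
\begin{enumerate}
\item Encoder: Draw $n$ independent uniform points from the region under $f$. For each $R(k,a)$ that contains $N\ge1$ of them, in lexicographic order of $(k,a)$, send the \emph{triple}
\[
g(k+1)\Vert g(a+1)\Vert g(N).
\]
\item Decoder: Read triples until the counts $N$ add up to $n$. For each triple, draw $N$ independent uniform samples from the horizontal side of $R(k,a)$, which does not depend on $f$. Output all samples in a uniformly random order.
\end{enumerate}
\end{defn}

This code is again prefix-free. It is exact because the shuffled rectangle labels are i.i.d., and a point conditioned on its rectangle is uniform in that rectangle.

\begin{lem}\label{lem:level}
A triple of level $k$ has length at most $4k+2\log n+3$. The expected number of triples of level $k$ is at most $\min(2^k,nf(0)2^{-k})$.
\end{lem}

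\begin{IEEEproof}
The first claim follows from $k+1\le2^k$, $a+1\le2^k$ and $N\le n$. There are at most $2^k$ rectangles of level $k$. They have width $2^{-k}$, and their vertical sides are disjoint subintervals of $[0,f(0))$. So on average they contain at most $nf(0)2^{-k}$ points in total, and each triple requires a point.
\end{IEEEproof}

We will sum over the levels using the following series.

\begin{lem}\label{lem:sum}
For $r>0$ and $B\ge0$,
\[
\sum_{k\ge0}\min(2^k,r^22^{-k})\big(B+4(k-\log r)\big)\le(4B+16)r.
\]
\end{lem}

\begin{IEEEproof}
With $t=\log r$, the minimum equals $r2^{-|k-t|}$. The terms with $k\le t$ contribute at most $Br\sum_{j\ge0}2^{-j}=2Br$. For each integer $j\ge0$, at most one $k$ has $j<k-t\le j+1$. So the other terms contribute at most $r\sum_{j\ge0}2^{-j}(B+4j+4)=(2B+16)r$.
\end{IEEEproof}

The two lemmas give \cite[Theorem 8]{choili} with $60$ in place of $92$.

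\begin{thm}\label{thm:unit}
For a bounded non-increasing pdf $f$ on $[0,1]$, the scheme of Definition~\ref{def:unit} satisfies
\[
\E(L(W))\le60\sqrt{nf(0)}\log(\sqrt{nf(0)}+1).
\]
\end{thm}

\begin{IEEEproof}
Put $r=\sqrt{nf(0)}$. Since $f(0)\ge1$, we have $1\le n\le r^2$. Lemmas~\ref{lem:level} and~\ref{lem:sum}, with $B=3+8\log r$, give $\E(L(W))\le(28+32\log r)r\le60r\log(r+1)$.
\end{IEEEproof}

\section{$P$ has a non-increasing pdf on $[0,\infty)$}\label{sec:inf}

Let $f$ be the pdf of $P$, and let $p_i=\int_{i-1}^if(x)\,dx$ for integers $i\ge1$. Only indices with $p_i>0$ will be considered. For these, put $f_i(x)=f(x+i-1)/p_i$ on $[0,1]$ and $f_i(x)=0$ for $x>1$. The following is the scheme of \cite[Definition 10]{choili}.

\begin{defn}[Choi--Li scheme]\label{def:inf}
\leavevmode
\begin{enumerate}
\item Encoder: Draw $n$ i.i.d.\ samples of $P$, round them up to integers, and encode these as $W_{\mathrm{int}}$ by Definition~\ref{def:int}. Let $n_i$ be the multiplicity of $i$. If $n_i>0$, let $W_i$ be the codeword of Definition~\ref{def:unit} for $n_i$ fresh points under $f_i$. Otherwise let $W_i$ be empty. Send $W=W_{\mathrm{int}}\Vert W_1\Vert W_2\Vert\cdots$.
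\item Decoder: Recover the $n_i$ from $W_{\mathrm{int}}$. Generate $n_i$ samples from each $W_i$ and add $i-1$ to them. Output all $n$ samples in a uniformly random order.
\end{enumerate}
\end{defn}

The decoder can tell where each part ends, so the code is prefix-free. The output is exact because $P$ is the mixture of the shifted $f_i$ with weights $p_i$.

\begin{thm}\label{thm:main}
Let $P$ have a non-increasing pdf $f$ on $[0,\infty)$ with $M=\max(f(0),1)<\infty$. Suppose that $P(X>x)\le cx^{-\lambda}$ for all $x>0$, where $c,\lambda>1$. Then, for every $n\ge1$, the scheme of Definition~\ref{def:inf} satisfies
\[
\E(L(W))\le\frac{300\sqrt{c}\,(\lambda+1)}{\lambda-1}\sqrt{nM}\log(\sqrt{nM}+1).
\]
\end{thm}

Comparing factor by factor shows that this implies \eqref{eq:cl}. The condition $M<\infty$ loses nothing, since \eqref{eq:cl} is vacuous otherwise.

\begin{IEEEproof}
Put $\rho=\sqrt{nM}\ge1$ and $r_i=\sqrt{nf(i-1)}>0$. Let $A_{i,k}$ be the number of triples of level $k$ in $W_i$. Apply Lemma~\ref{lem:level} conditionally on $n_i$. Since $\E(n_i)f_i(0)=r_i^2$, we get
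\begin{equation}
\E(A_{i,k})\le\min(2^k,r_i^22^{-k}).\label{eq:count}
\end{equation}

If $W_{\mathrm{int}}$ contains a block for $i$, then $W_i$ contains a triple. Charge the block to one such triple. By \eqref{eq:block} and Lemma~\ref{lem:level},
\begin{equation}
L(W)\le\sum_{i}\sum_{k\ge0}A_{i,k}\,(4k+2\log i+4\log n+7).\label{eq:charge}
\end{equation}
Monotonicity gives $if(i-1)\le f(0)+\int_0^{i-1}f(x)\,dx\le2M$, that is, $i\le2\rho^2/r_i^2$. Also $n\le\rho^2$. Hence the positive weight in \eqref{eq:charge} is at most
\[
9+12\log\rho+4(k-\log r_i).
\]
Take expectations, and use \eqref{eq:count} and Lemma~\ref{lem:sum} with $B=9+12\log\rho$:
\begin{align}
\E(L(W))&\le(52+48\log\rho)\sum_ir_i\nonumber\\
&\le100\sqrt{n}\log(\rho+1)\sum_{j\ge0}\sqrt{f(j)}.\label{eq:general}
\end{align}

It remains to bound the last sum. For $x>0$,
\[
\frac{x}{2}f(x)\le\int_{x/2}^xf(u)\,du\le c\Big(\frac{x}{2}\Big)^{-\lambda},
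\]
so $f(x)\le c(x/2)^{-\lambda-1}$. Bounding the terms $j=0,1,2$ by $\sqrt{M}$ and the rest by an integral, we obtain
\begin{align*}
\sum_{j\ge0}\sqrt{f(j)}
&\le3\sqrt{M}+\sqrt{c}\int_2^\infty\Big(\frac{x}{2}\Big)^{-(\lambda+1)/2}dx\\
&=3\sqrt{M}+\frac{4\sqrt{c}}{\lambda-1}
\le\frac{3(\lambda+1)}{\lambda-1}\sqrt{cM}.
\end{align*}
Substituting this in \eqref{eq:general} proves the theorem.
\end{IEEEproof}

For this scheme, the order $\sqrt{n}\log n$ cannot be lowered under the hypotheses of the theorem. The triangular pdf plotted in \cite[Example 9]{choili} shows this.

\begin{example}\label{ex:tri}
Let $f(x)=\max(2-2x,0)$, which meets the hypotheses for all $c,\lambda>1$. Here $n_1=n$ and $f_1=f$. For $n\ge16$, choose $k\ge2$ with $4^k\le n<4^{k+1}$. Each rectangle of level $k$ has area $2\cdot4^{-k}$, so it is occupied with probability at least $1-e^{-2}>1/2$. There are $2^{k-2}$ such rectangles with $a\ge2^{k-2}$, and for these $L(g(a+1))\ge2k-3$. Therefore
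\[
\E(L(W))\ge2^{k-3}(2k-3)=\Omega(\sqrt{n}\log n).
\]
\end{example}

\section{Conclusion and Discussion}

We proved the main theorem of \cite{choili} by charging the whole codeword to the occupied rectangles. The tail assumption enters only in the last step. Inequality \eqref{eq:general} holds for every bounded non-increasing pdf on $[0,\infty)$, and gives expected length $O(\sqrt{n}\log n)$ whenever $\sum_j\sqrt{f(j)}<\infty$.

The argument also explains why $n^{1/\lambda}$ disappears. That quantity is the scale of the largest sample under a power law tail. The code, however, spends one block per occupied interval, and the length of a block grows only logarithmically with the position of the interval.

Example~\ref{ex:tri} is a lower bound for the scheme of Definition~\ref{def:inf} only. We have not addressed the smallest expected length achievable by an arbitrary scheme.

\end{document}
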